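\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}

\title{Stackelberg boundary control of the semi-linear heat equation beyond Lipschitz nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $y_t-\Delta y+F(y)=0$ with two Dirichlet controls. The follower drives the state to zero at least weighted cost, and the leader minimizes a tracking functional. Villa considered this problem for globally Lipschitz $F\in C^2$. We prove that a Stackelberg pair exists, in any time and for all $L^2$ data, for a larger class that contains $F(y)=cy\log^\beta(1+|y|)$ with $c\in\mathbb R$ and $0<\beta\le2$. The Carleman parameter in the costs must be large, but it does not depend on the data, and the cost of the follower grows at most polynomially. For $c=1$ and $\beta>2$ the result is false. For nonlinearities with arbitrarily strong absorption we obtain a pair under smallness conditions. Finally, in the first class the pair is unique for generic targets, and for $F\in C^2$ it is unique for all data only when $F$ is linear.
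\end{abstract}

\section{Introduction and main results}

In a hierarchical control problem a leader announces a control, and a follower answers with the control that best serves a different objective. For parabolic equations the controllability objective is usually given to the leader, as in \cite{AFS}. Calsavara, Fern\'andez-Cara, de Teresa and Villa \cite{CFTV} gave it to the follower. Villa \cite{V} treated the semi-linear problem with both controls on the boundary, for globally Lipschitz $F\in C^2(\mathbb R)$, and left open the case of growth $|y|\log^\beta|y|$, even for $\beta<3/2$.

More is known for a single interior control. Fern\'andez-Cara and Zuazua \cite{FZ} proved null controllability for growth $o(|y|\log^{3/2}|y|)$. For $F(y)=cy\log^\beta(2+|y|)$, Le Balc'h \cite{LB} recently reached all $\beta<2$, and Chorfi, Et-Tahri and Maniar \cite{CEM} reached $\beta=2$. These results do not solve the hierarchical problem. There the follower must answer an arbitrary leader, which is only square integrable and acts on the whole time interval, at a cost measured with weights fixed in advance. Moreover, the leader minimizes over the solutions of a nonconvex problem, and this set must be shown to be weakly closed. We deal with both points here.

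Let $\Omega\subset\mathbb R^n$ be bounded, open and connected, with $C^2$ boundary $\Gamma$ and outer normal $\nu$. Let $\gamma,\sigma$ be disjoint nonempty open subsets of $\Gamma$. For $T>0$ put $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Given $y_0\in L^2(\Omega)$, consider
\begin{equation}\label{sys}
\left\{\begin{array}{lll}
y_t-\Delta y+F(y)=0&\text{in}&Q,\\
y=f1_\gamma+v1_\sigma&\text{on}&\Sigma,\\
y(0)=y_0&\text{in}&\Omega.
\end{array}\right.
\end{equation}
A \emph{state} is a solution by transposition in $L^2(Q)$; see Section \ref{prelim}.

We use the weights of \cite{V}. Fix $\eta\in C^2(\overline\Omega)$ with $\eta\ge0$ and $\nabla\eta\ne0$ on $\overline\Omega$, and $\partial_\nu\eta\le0$ on $\Gamma\setminus\gamma$ (see \cite{FI}). Fix $\ell\in C^2([0,T])$ with $\ell\ge T^2/4$ on $[0,T/2]$ and $\ell=t(T-t)$ on $[T/2,T]$. For $\lambda,s\ge1$ set
\[
m=\max\eta,\qquad \psi=e^{\lambda(2m+\eta)},\qquad \Psi=e^{4\lambda m},
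\]
\[
\varrho=e^{s(\Psi-\psi)/\ell},\qquad
\varrho_0=\lambda^{-2}(s\psi/\ell)^{-3/2}\varrho,\qquad
\varrho_\sharp(t)=\ell(t)^{-1/2}\max_x\varrho(x,t).
\]
The weight of the leader is any $\varrho_*\in C([0,T))$ with $\inf(\varrho_*/\varrho_\sharp)>0$. This is the lower bound on $\varrho_*$ that the estimates of \cite{V} use. Let $\cY$, $\cF$ and $\cV$ be the Hilbert spaces with norms
\[
\|y\|_\cY=\|\varrho y\|_{L^2(Q)},\qquad
\|f\|_\cF=\|\varrho_0f\|_{L^2(\gamma\times(0,T))},\qquad
\|v\|_\cV=\|\varrho_*v\|_{L^2(\sigma\times(0,T))}.
\]

\begin{definition}
Let $\Omega_d\subset\Omega$ be open and nonempty, $Q_d=\Omega_d\times(0,T)$, $y_d\in L^2(Q_d)$ and $\alpha>0$. If $(v,f)\in\cV\times\cF$ has a state $y\in\cY$, the costs of the follower and of the leader are
\[
S(v;f)=\tfrac12\|y\|_\cY^2+\tfrac12\|f\|_\cF^2,\qquad
P(v;f)=\tfrac\alpha2\|y-y_d\|_{L^2(Q_d)}^2+\tfrac12\|v\|_\cV^2.
\]
Otherwise $S(v;f)=+\infty$. The value of the follower is $W(y_0,v)=\inf_{f\in\cF}S(v;f)$.
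\end{definition}

Since $\varrho$ blows up exponentially at $t=T$, finiteness of $S(v;f)$ forces $y(T)=0$.

\medskip
\noindent\textbf{Stackelberg control strategy.}
\begin{enumerate}
\item Given $v\in\cV$, an \emph{optimal follower} is an $f\in\cF$ with $S(v;f)=W(y_0,v)<\infty$. We write $\cG$ for the set of all such pairs $(v,f)$.
\item A \emph{Stackelberg pair} is a minimizer $(\hat v,\hat f)$ of $P$ on $\cG$.
\end{enumerate}

\subsection{Main results and plan of the paper}

We use the following hypotheses, in which $K>0$ is arbitrary.
\begin{itemize}
\item[(H1)] $F$ is locally Lipschitz, and $F(y)=ay+O(|y|^{1+\varepsilon})$ as $y\to0$, for some $a\in\mathbb R$ and $\varepsilon\in(0,1]$.
\item[(H2)] $F'(y)\ge-K(1+|y|^r)$ for a.e.\ $y$, for some $0<r<\min\{1,4/(n+2)\}$.
\item[(H3)] There is $G\in C^1(\mathbb R)$ with $G(0)=0$ and $|G'(\tau)|\le K\tau_+$ such that
\[
|F(y)-yG(\log|y|)|\le K|y|(1+\log_+|y|)^{3/2}\qquad(y\neq0).
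\]
\end{itemize}
All three hold for $F(y)=cy\log^\beta(1+|y|)$ with $c\in\mathbb R$ and $0<\beta\le2$: take $G(\tau)=c((1+\tau_+^2)^{\beta/2}-1)$. They hold with $G=0$ for every $F\in C^2$ that satisfies $F(0)=0$, (H2) and $F(y)=O(|y|\log^{3/2}|y|)$ at infinity. They are preserved under sums. Hypotheses (H1) and (H2) alone put no upper bound on $F'$, and allow $y^3-y$, $|y|^3y$ or $e^y-1$.

In the three theorems, $s\ge1$ and $\lambda\ge\lambda_0$, where $\lambda_0$ depends only on $\Omega,\gamma,\eta,T,\ell$ and $F$.

\begin{theorem}\label{main}
Assume (H1)--(H3). There are $C,\kappa\ge0$ with the following properties.
\begin{enumerate}
\item[(i)] For every $y_0\in L^2(\Omega)$, every leader $v\in\cV$ has an optimal follower. Each optimal follower $f$ and its state $y$ satisfy $y(T)=0$ and
\begin{equation}\label{cost}
\|f\|_\cF+\|y\|_\cY\le CR(1+R)^\kappa,\qquad R=\|v\|_\cV+\|y_0\|_{L^2(\Omega)}.
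\end{equation}
\item[(ii)] A Stackelberg pair exists for every $y_0\in L^2(\Omega)$, $y_d\in L^2(Q_d)$ and $\alpha>0$.
\end{enumerate}
If $|F(y)|\le K|y|$, one can take $\kappa=0$.
\end{theorem}

For globally Lipschitz $F\in C^2$ we recover \cite[Theorem 1.1]{V}, with its linear estimate. Under the one-sided condition (H2), which ensures that the state is unique, Theorem \ref{main} answers the question of \cite{V} for $\beta\le3/2$. For the model nonlinearities it goes on to $\beta=2$, and Proposition \ref{sharp} shows that it fails for $y\log^\beta(1+|y|)$ with $\beta>2$. The bound \eqref{cost} is polynomial. The bound of \cite{CEM}, which concerns interior controls and $L^\infty$ norms, has the form $\exp(C\log^{4/3}R)$ for data of large size $R$.

The second result needs no upper bound on the absorption.

\begin{theorem}\label{general}
Assume only (H1) and (H2).
\begin{enumerate}
\item[(i)] The function $W:L^2(\Omega)\times\cV\to[0,+\infty]$ is sequentially weakly continuous, and the infimum that defines it is attained when finite.
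\item[(ii)] If $W(y_0,0)<\infty$, there is $\epsilon>0$, depending on $y_0$, such that a Stackelberg pair exists whenever $\alpha(1+\|y_d\|_{L^2(Q_d)}^2)\le\epsilon$.
\item[(iii)] For each $\alpha>0$, a Stackelberg pair exists whenever $\|y_0\|_{L^2(\Omega)}+\|y_d\|_{L^2(Q_d)}$ is small enough.
\end{enumerate}
\end{theorem}

The condition $W(y_0,0)<\infty$ holds as soon as some $L^2$ control on $\gamma$ drives $y_0$ to zero at a time $T'<T$, since the control and the state can then be extended by zero.

\begin{theorem}\label{unique}
Assume (H1)--(H3) and fix $\alpha>0$.
\begin{enumerate}
\item[(i)] For each $y_0$, the Stackelberg pair is unique for all $y_d$ in a dense $G_\delta$ subset of $L^2(Q_d)$.
\item[(ii)] If $F\in C^2$, the pair is unique for all $(y_0,y_d)$ if and only if $F$ is linear.
\end{enumerate}
\end{theorem}

\begin{remark}
In \cite{V} the weak closedness of $\cG$ is derived by testing a sequence of leaders $v_k$ against one fixed follower $\tilde f$ of the limit leader. In general $\tilde f$ is not a null control for $v_k$, so $S(v_k;\tilde f)$ may be infinite. Theorem \ref{general}(i) replaces this step, also in the Lipschitz case.
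\end{remark}

Several ideas come from earlier work. Splitting $F$ by means of a potential built from the Carleman weight is the idea of \cite{LB}, where the remainder is treated as a source following \cite{ELM}. Absorbing the critical potential by the parameter $\lambda$ is the idea of \cite{CEM}. We add a family of weights that are all equivalent to $\varrho$ and are regular at $t=0$, so that the large parameter can follow the data while the costs stay fixed. A different weight regular at $t=0$ appears in \cite{BEG}. The proof of Theorem \ref{general}(i) corrects a trajectory on a geometric sequence of time intervals, in the spirit of \cite{LTT}. Theorem \ref{unique} combines the closedness of $\cG$ with classical convexity arguments. Nonuniqueness for tracking problems with one control was shown in \cite{Pi,CH}, and uniqueness for linear hierarchical problems in \cite{CFTV}.

Section \ref{controls} treats the linear case, then the follower in the semi-linear case, and then the leader. Section \ref{secunique} proves Theorem \ref{unique}. Section \ref{conclusions} contains the counterexample for $\beta>2$. The Carleman inequality is proved in the appendix.

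\subsection{Preliminaries}\label{prelim}

From now on (H1) and (H2) hold. Write $L=\partial_t-\Delta$, $L^*=-\partial_t-\Delta$, and $\|\cdot\|_p$ for $L^p$ norms. For a time interval $I$, $\|\cdot\|_I$ is the $L^2$ norm on $\Omega\times I$ or $\Gamma\times I$. Let $\varphi_1>0$ be the first Dirichlet eigenfunction, with eigenvalue $\mu_1$.

For $\chi\in C_c^\infty(Q)$ let $\phi$ solve
\begin{equation}\label{adj}
L^*\phi=\chi,\qquad \phi|_\Sigma=0,\qquad \phi(T)=0.
\end{equation}
If $\varphi_1y_0$, $g$ and $\varphi_1h$ are integrable, the solution $y=\cH(y_0,g,h)\in L^1(Q)$ of $Ly=h$, $y|_\Sigma=g$, $y(0)=y_0$ is defined by
\[
\int_Qy\chi=\int_\Omega y_0\phi(0)-\int_\Sigma g\,\partial_\nu\phi+\int_Qh\phi\qquad\text{for all }\chi.
\]
We recall the standard $L^1$ theory (see \cite{MV}). The operator $\cH$ is bounded and order preserving, $\varphi_1y\in C([0,T];L^1(\Omega))$, and Kato's inequality holds:
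\begin{equation}\label{kato}
(|y|-c)_+\le\cH\big((|y_0|-c)_+,\,(|g|-c)_+,\,h\operatorname{sgn}(y)1_{\{|y|>c\}}\big),\qquad c\ge0.
\end{equation}

We also use maximal $L^p$ regularity and the parabolic embedding and trace theorems \cite{LSU}. As $r<4/(n+2)$, they allow us to fix $q>2$ so close to $2$ that the map
\begin{equation}\label{reg}
L^{q'}(Q)\ni\chi\mapsto(\phi(0),\partial_\nu\phi,\phi,\nabla\phi)\in L^2(\Omega)\times L^2(\Sigma)\times L^{2/(1-r)}(Q)\times L^2(Q)^n
\end{equation}
is compact. By duality,
\begin{equation}\label{compact}
\cH:X\to L^q(Q)\ \text{ is compact},\qquad X=L^2(\Omega)\times L^2(\Sigma)\times L^{2/(1+r)}(Q).
\end{equation}
In the same way $\chi\mapsto\phi/\varphi_1$ is compact from $L^p$ to $L^\infty$ for $p>n+2$, so $\cH(0,0,\cdot)$ is compact from $L^1(Q;\varphi_1\,dx\,dt)$ to $L^1(Q)$.

A \emph{state} with data $(y_0,g)\in L^2(\Omega)\times L^2(\Sigma)$ is a function $y\in L^2(Q)$ with $\varphi_1F(y)\in L^1(Q)$ and $y=\cH(y_0,g,-F(y))$. States on subintervals are defined in the same way. Put
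\[
B(y)=K(y+|y|^ry),\qquad A=F+B.
\]
Then $A$ is nondecreasing, $A(0)=0$, and $B$ is a bounded continuous map from $L^2(Q)$ to $L^{2/(1+r)}(Q)$.

\begin{lemma}\label{monotone}
For $(y_0,g,h)\in X$ the equation $y=\cH(y_0,g,h-A(y))$ has a unique solution $y=\cA(y_0,g,h)$ with $\varphi_1A(y)\in L^1(Q)$. For $c\ge0$ it satisfies
\begin{equation}\label{tail}
\int_{\{|y|>c\}}|A(y)|\varphi_1\le C\Big(\|(|y_0|-c)_+\|_1+\|(|g|-c)_+\|_1+\int_{\{|y|>c\}}|h|\Big).
\end{equation}
The map $\cA$ sends weakly convergent sequences of $X$ to strongly convergent sequences of $L^2(Q)$, and preserves their limits.
\end{lemma}

\begin{proof}
Apply \eqref{kato} to a solution. The right-hand side is nonnegative, and testing its equation with $e^{\mu_1t}\varphi_1$ gives \eqref{tail}. Taking $c=0$ also gives $|y|\le\cH(|y_0|,|g|,|h|)$. The same argument for the difference of two solutions bounds $\|y-y'\|_1+\|\varphi_1(A(y)-A(y'))\|_1$ by a constant times the $L^1$ distance of their data. This proves uniqueness. Existence follows by density from the classical case of smooth compactly supported data.

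Let the data converge weakly in $X$. The solutions $y_k$ are bounded in $L^q(Q)$. The right-hand side of \eqref{tail} tends to zero as $c\to\infty$, uniformly in $k$, so $\varphi_1A(y_k)$ is bounded and equi-integrable in $L^1(Q)$. By the compactness properties of $\cH$, a subsequence of $y_k$ converges in $L^1$ and a.e., hence in $L^2$. Vitali's theorem and uniqueness identify the limit.
\end{proof}

Thus the states are the solutions $y\in L^2(Q)$ of $y=\cA(y_0,g,B(y))$.

\begin{lemma}\label{state}
\begin{enumerate}
\item[(a)] On any time interval there is at most one state with given data.
\item[(b)] Let $(y_{0,k},g_k)\rightharpoonup(y_0,g)$ in $L^2(\Omega)\times L^2(\Sigma)$. If the states $y_k$ exist and are bounded in $L^2(Q)$, then $(y_0,g)$ has a state $y$. Conversely, if $y$ exists, then $y_k$ exists for large $k$. In both cases $y_k\to y$ in $L^2(Q)$.
\item[(c)] There are $D_0,C>0$ and $\delta\in(0,1/4]$ with the following property. On an interval of length at most $T$, if $D=\|y_0\|_2+\|g\|_2\le D_0$, then the state exists and
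\[
\|y-y^{\rm lin}\|_2\le CD^{1+4\delta},
\]
where $y^{\rm lin}$ solves $Ly^{\rm lin}+ay^{\rm lin}=0$ with the same data.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For two states, \eqref{kato} gives $|y-y'|\le\cH(0,0,b|y-y'|)$ with $b=C(1+|y|^r+|y'|^r)\in L^{2/r}$. If $y=y'$ up to time $t$ and $I=(t,t+d)$, then \eqref{compact} yields
\[
\|y-y'\|_I\le C\|b\|_{L^{2/r}(\Omega\times I)}\|y-y'\|_I .
\]
Hence $y=y'$ on $I$ for some $d>0$ independent of $t$.

(b) In the first case Lemma \ref{monotone} shows that $(y_k)$ is relatively compact in $L^2(Q)$ and that every limit point is a state. We conclude by (a).

For the converse take a continuous $\pi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,\|y\|_2+1]$ and to $0$ beyond $\|y\|_2+2$. The map $\mathcal B(z)(t)=\pi(\|z\|_{(0,t)})B(z(t))$ is continuous from $L^2(Q)$ to $L^{2/(1+r)}(Q)$ and has bounded range. Schauder's theorem gives $y_k=\cA(y_{0,k},g_k,\mathcal B(y_k))$. This sequence is relatively compact, and any limit point satisfies $y^*=\cA(y_0,g,\mathcal B(y^*))$. As long as $\|y^*\|_{(0,t)}\le\|y\|_2+1$, the function $y^*$ is a state on $(0,t)$, so it equals $y$ there. Hence this level is never reached, and $y^*=y$. Thus $y_k\to y$, and the truncation is inactive for large $k$.

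(c) Extending $g$ by zero, we may work on $(0,T)$. By (b) at the zero state, $y$ exists for small $D$, and $\|y\|_2\to0$ as $D\to0$. Kato's inequality for $e^{-Kt}y$ and \eqref{compact} give $\|y\|_q\le C(D+\|y\|_2^{1+r})$. So $\|y\|_q\le CD$ for small $D$.

We have $|F(y)-ay|\le C|y|^{1+\varepsilon}$ where $|y|\le1$, and $|F(y)-ay|\le|A(y)|+Cy^2$ elsewhere. By \eqref{tail} with $c=1$ and $h=B(y)$, we have $\int_{\{|y|>1\}}|A(y)|\varphi_1\le CD^2$. Therefore
\[
\|y-y^{\rm lin}\|_1\le C\|\varphi_1(F(y)-ay)\|_1\le CD^{1+\varepsilon}.
\]
Interpolation with $\|y-y^{\rm lin}\|_q\le CD$ finishes the proof.
\end{proof}

The next bound is classical. It follows from the corresponding bound for interior controls \cite{FI,FZ} by enlarging $\Omega$ across $\gamma$.

\begin{proposition}\label{fast}
There is $C_0=C_0(\Omega,\gamma,T,a)$ such that, for $0<d\le T$, every $u_0\in L^2(\Omega)$ can be driven to zero in time $d$ along $Lu+au=0$ by a Dirichlet control on $\gamma$ of $L^2$ norm at most $e^{C_0/d}\|u_0\|_2$.
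\end{proposition}

We now introduce the auxiliary weights. For $N\ge\max\{1,s/\ell(0)\}$ put
\begin{equation}\label{weights}
\theta_0=\frac s\ell,\quad \theta_N=N\exp\big(\Psi(1-e^{-Nt})\big),\quad
\theta=\theta_0+\theta_N,\quad \xi=\theta\psi,\quad \Phi=\xi-\Psi\theta_0 .
\end{equation}
Then $\xi\ge\theta\ge N$ and
\begin{equation}\label{equiv}
e^{-\Phi}=\varrho\,e^{-\theta_N\psi},\qquad N\le\theta_N\psi\le\Psi e^\Psi N.
\end{equation}
So $e^{-\Phi}$ is equivalent to $\varrho$ for each $N$. Let $\mathcal P_0=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2\cap H^1_0(\Omega))$.

\begin{proposition}[Carleman inequality]\label{carleman}
Let $K_1>0$. There are $\lambda_1$ and $C$, depending only on $\Omega,\eta,T,\ell,K_1$, such that the following holds for $\lambda\ge\lambda_1$, $s\ge1$ and $N\ge\max\{1,s/\ell(0)\}$. If $V\in C^1(\overline\Omega\times[0,T))$ is bounded and
\begin{equation}\label{V}
|V|\le K_1\xi^2,\qquad|\nabla V|\le K_1\xi|\nabla\Phi|,\qquad|V_t|\le K_1\xi|\Phi_t|,
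\end{equation}
then every $p\in\mathcal P_0$ satisfies
\begin{equation}\label{carl}
\lambda^4\int_Q\xi^3e^{2\Phi}p^2\le C\int_Qe^{2\Phi}|L^*p+Vp|^2+C\lambda\int_{\gamma\times(0,T)}\xi e^{2\Phi}|\partial_\nu p|^2 .
\end{equation}
\end{proposition}

\section{Boundary controls}\label{controls}

In this section we prove Theorems \ref{main} and \ref{general}, starting with the linear equation. We take $K_1=2K+|a|$ and $\lambda\ge\lambda_1$. Constants written $C,C_1,C_2$ do not depend on $\lambda,s,\varrho_*,N$ or the data. Constants written $C_\lambda$ may depend on $\lambda,s,\varrho_*$, but not on $N$ or the data.

\begin{proposition}\label{linear}
Let $V$ be as in Proposition \ref{carleman}. There is a linear map $h\mapsto(z,f)$, defined when $[h]:=\|\xi^{-3/2}e^{-\Phi}h\|_2<\infty$, such that $z=\cH(0,f1_\gamma,h-Vz)$ and
\begin{align}
\|e^{-\Phi}z\|_2+\|(\lambda\xi)^{-1/2}e^{-\Phi}f\|_2&\le C_2\lambda^{-2}[h],\label{lin2}\\
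\|\theta^{-2}e^{-\Phi}z\|_q&\le C_\lambda[h].\label{linq}
\end{align}
The map $h\mapsto z$ is compact with values in $L^2(Q)$.
\end{proposition}

\begin{proof}
\textbf{Step 1.} By \eqref{carl}, the functional
\[
\big(e^\Phi(L^*p+Vp),\ (\lambda\xi)^{1/2}e^\Phi\partial_\nu p|_\gamma\big)\mapsto\int_Qhp,\qquad p\in\mathcal P_0,
\]
is well defined on a subspace of $L^2(Q)\times L^2(\gamma\times(0,T))$ and has norm at most $C\lambda^{-2}[h]$. Write its Riesz representative in the closure of this subspace as $(e^{-\Phi}z,(\lambda\xi)^{-1/2}e^{-\Phi}f)$. Then \eqref{lin2} holds, and
\begin{equation}\label{dual}
\int_Qz(L^*p+Vp)+\int_{\gamma\times(0,T)}f\,\partial_\nu p=\int_Qhp\qquad(p\in\mathcal P_0).
\end{equation}
Since $\xi^{3/2}e^\Phi$ is bounded, $h$, $z$ and $f$ are square integrable, with norms controlled by $[h]$. So \eqref{dual} gives the equation for $z$, and \eqref{compact} gives compactness.

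\textbf{Step 2.} Let $\omega=\theta^{-2}e^{-\Phi}$. From $|\theta'|+|\Phi_t|\le C_\lambda\theta^2$ and $|\nabla\Phi|+|\Delta\Phi|\le C_\lambda\theta$ we get
\[
|\omega_t|+|\nabla\omega|+|\Delta\omega|+|V|\omega\le C_\lambda e^{-\Phi}.
\]
The solution $\phi$ of \eqref{adj} vanishes near $t=T$, so we may take $p=\omega\phi$ in \eqref{dual}. This gives
\[
\int_Q\omega z\chi=\int_Q\omega h\phi-\int_{\gamma\times(0,T)}\omega f\partial_\nu\phi
+\int_Qz\big((\omega_t+\Delta\omega-V\omega)\phi+2\nabla\omega\cdot\nabla\phi\big).
\]
By \eqref{lin2} and \eqref{reg}, the right-hand side is at most $C_\lambda[h]\|\chi\|_{q'}$ in modulus. This proves \eqref{linq}.
\end{proof}

The initial datum and the leader are turned into a source by the lifting
\begin{equation}\label{lift}
w=\varrho_\sharp^{-1}w_*,\qquad w_*=\cH\big(\varrho_\sharp(0)y_0,\varrho_\sharp v1_\sigma,0\big),\qquad h_w=(\varrho_\sharp^{-1})'w_* .
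\end{equation}
It satisfies $w=\cH(y_0,v1_\sigma,h_w)$. Since $|\varrho_\sharp'|\le C_\lambda\ell^{-2}\varrho_\sharp$, we have, with $R$ as in \eqref{cost},
\begin{equation}\label{liftbound}
\varrho|w|+\ell^{3/2}\varrho|h_w|\le C_\lambda|w_*|,\qquad\|w_*\|_q\le C_\lambda R.
\end{equation}

\begin{lemma}\label{cheap}
If $v_k'\rightharpoonup0$ in $\cV$, there are $f_k'\to0$ in $\cF$ such that the solutions of $Lz_k+az_k=0$, $z_k|_\Sigma=f_k'1_\gamma+v_k'1_\sigma$, $z_k(0)=0$ tend to zero in $\cY$.
\end{lemma}

\begin{proof}
Let $w_k$ be the lifting of $(0,v_k')$. By \eqref{compact} and \eqref{liftbound}, $\varrho w_k$ and $\ell^{3/2}\varrho h_{w_k}$ tend to zero in $L^2(Q)$. Fix $N$ and apply Proposition \ref{linear} with $V=a$ and $h_k=-h_{w_k}-aw_k$, for which $[h_k]\to0$. Take $f'_k$ to be the resulting control, and add $w_k$ to the resulting solution.
\end{proof}

\subsection{The semi-linear case}

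\begin{proposition}\label{follower}
Assume (H3) and let $\lambda$ be large enough. For all $y_0\in L^2(\Omega)$ and $v\in\cV$ there is $f\in\cF$ that has a state $y\in\cY$ satisfying \eqref{cost}. If $|F(y)|\le K|y|$, this holds with $\kappa=0$.
\end{proposition}

\begin{proof}
We may assume $R>0$. Let $N=N_0+\log_+R$, with $N_0\ge\max\{1,s/\ell(0)\}$ to be chosen, and put
\[
\Lambda=\Phi+\log R,\qquad V=G(\Lambda).
\]
By \eqref{equiv} and $\varrho\ge1$ we have $\Lambda_+\le2\theta_N\psi\le2\xi$. Hence $|V|\le2K(\theta_N\psi)^2$ and $|G'(\Lambda)|\le2K\xi$, so $V$ is bounded and satisfies \eqref{V}. By linearity, \eqref{lin2} and \eqref{linq} hold with $\Lambda$ in place of $\Phi$ on both sides. From \eqref{equiv} and \eqref{liftbound},
\begin{equation}\label{wsmall}
\|e^{-\Lambda}w\|_2+\|e^{-\Lambda}w\|_q+\|\xi^{-3/2}e^{-\Lambda}(h_w+Vw)\|_2\le C_\lambda e^{-N/2}.
\end{equation}

\textbf{Step 1. The remainder.} For a constant $C_*$ to be chosen, let
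\[
\mathcal K=\{y=e^\Lambda u:\ \|u\|_2\le1,\ \|\theta^{-2}u\|_q\le C_*\}.
\]
This is a closed, bounded and convex subset of $L^2(Q)$. Let $y=e^\Lambda u\in\mathcal K$, and put $l=|\log|u||$ where $u\ne0$. By (H3),
\[
e^{-\Lambda}|F(y)-Vy|\le K|u|\,l\,(2\xi+l)+K|u|(1+2\xi+l)^{3/2}.
\]
With $\iota=(q-2)/(8q)$ it follows that
\[
\xi^{-3/2}e^{-\Lambda}|F(y)-Vy|\le C_1|u|+C\xi^{-1/2}(1+|u|^{1+\iota}).
\]
H\"older's inequality gives
\[
\int_Q\theta^{-1/2}|u|^{2+2\iota}=\int_Q|u|^{2-1/(2q)}\,|\theta^{-2}u|^{1/4}\le C_*^{1/4}.
\]
Since $\xi\ge\theta\ge N$, the source $h(y)=-h_w-Vw-(F(y)-Vy)$ therefore satisfies
\begin{equation}\label{source}
\|\xi^{-3/2}e^{-\Lambda}h(y)\|_2\le C_1+CN^{-1/4}(1+C_*^{1/8})+C_\lambda e^{-N/2}.
\end{equation}

\textbf{Step 2. The fixed point.} Let $(z,f)$ be associated with $h(y)$ by Proposition \ref{linear}, and set $\mathcal T(y)=w+z$. We choose the constants in the following order. First, $\lambda$ is so large that $C_2\lambda^{-2}(C_1+1)\le1/2$. Next, $C_*=C_\lambda(C_1+1)+1$, with $C_\lambda$ from \eqref{linq}. Finally, $N_0$ is so large that the right-hand sides of \eqref{source} and \eqref{wsmall} are at most $C_1+1$ and $1/2$. None of these choices depends on the data, and they give $\mathcal T(\mathcal K)\subset\mathcal K$.

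The image of $\mathcal T$ is relatively compact in $L^2(Q)$. If $y_k\to y$ in $\mathcal K$, then $h(y_k)\to h(y)$ in measure, and so weakly in the weighted space, by \eqref{source}. As $h\mapsto z$ is compact and linear, $\mathcal T$ is continuous. Schauder's theorem gives a fixed point $y$. It satisfies $F(y)\in L^2(Q)$ and
\[
y=\cH\big(y_0,f1_\gamma+v1_\sigma,h_w+h(y)-Vz\big)=\cH\big(y_0,f1_\gamma+v1_\sigma,-F(y)\big).
\]

\textbf{Step 3. The cost.} By \eqref{equiv} and $\xi\le C_\lambda N\theta_0$,
\[
\varrho\le Re^{C_\lambda N}e^{-\Lambda},\qquad\varrho_0\le Re^{C_\lambda N}(\lambda\xi)^{-1/2}e^{-\Lambda}.
\]
So $\|y\|_\cY+\|f\|_\cF\le2Re^{C_\lambda N}$, which gives \eqref{cost}. The term $\log_+R$ in $N$ was used only to bound $\Lambda_+$. If $|F(y)|\le K|y|$, we take $V=0$, and \eqref{source} holds without that bound. Then $N=N_0$ is admissible and $\kappa=0$.
\end{proof}

\subsection{Continuity of the value of the follower}

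When the leader is perturbed, we need a new null control at almost the same cost. We add the linear trajectory of Lemma \ref{cheap} to the given state. The sum is not a state, but near $t=T$ its defect decays at a strictly faster exponential rate than the sum itself. The next lemma removes this defect. Its proof uses no bound on the potential $F'(y)$.

\begin{lemma}\label{correct}
There is $M_0=M_0(\Omega,\gamma,T,F)$ such that the following holds for $M\ge M_0$ and $0<\tau<T$. Let $g,g'\in L^2(\Sigma)$. Let $y$ and $\tilde y$ be states with boundary data $g$ and $g+g'$, and let $z$ solve $Lz+az=0$, $z|_\Sigma=g'$, $z(0)=0$. Suppose that
\begin{gather}
\|y\|_{(t,T)}+\|z\|_{(t,T)}+\|g\|_{(t,T)}+\|g'\|_{(t,T)}\le e^{-M/(T-t)}\qquad(T-\tau\le t<T),\label{decay}\\
\|\tilde y-y-z\|_{(T-\tau,T)}\le e^{-2M/\tau}.\label{close}
\end{gather}
Then there are $f^\sharp$, vanishing outside $\gamma\times(T-\tau,T)$, and a state $y^\sharp$ with boundary datum $g+g'+f^\sharp$, such that $y^\sharp=\tilde y$ on $(0,T-\tau)$ and
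\begin{equation}\label{corrected}
\|\Theta(y^\sharp-y-z)\|_{(T-\tau,T)}+\|\Theta f^\sharp\|_{(T-\tau,T)}\le\tau,\qquad\Theta(t)=e^{(1+\delta)M/(T-t)}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau_j=(1+\delta/2)^{-j}\tau$, $t_j=T-\tau_j$ and $\epsilon_j=e^{-M/\tau_j}$, so that $\epsilon_{j+1}=\epsilon_j^{1+\delta/2}$. Let $I_j$ and $J_j$ be the first and second halves of $(t_j,t_{j+1})$. Write $\rho=y^\sharp-y-z$. By induction on $j$ we define $y^\sharp$ and $f^\sharp$ up to the right end of $I_j$, in such a way that
\begin{equation}\label{induction}
f^\sharp=0\ \text{ on }I_j,\qquad\|\rho\|_{I_j}\le\epsilon_j^{1+2\delta}.
\end{equation}
For $j=0$ take $y^\sharp=\tilde y$ and $f^\sharp=0$, and use \eqref{close}.

Assume \eqref{induction}. Below, $\lesssim$ means an inequality up to a factor $e^{C/\tau_j}$, with $C=C(\Omega,\gamma,T,F)$. By Chebyshev's inequality there is $t^*\in I_j$ with
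\[
\|\rho(t^*)\|_2\lesssim\epsilon_j^{1+2\delta},\qquad\|y(t^*)\|_2+\|z(t^*)\|_2\lesssim\epsilon_j.
\]
Let $I$ run from $t^*$ to the right end of $I_{j+1}$. On $I$ let $\zeta$ solve $L\zeta+a\zeta=0$, with $\zeta(t^*)=\rho(t^*)$ and boundary datum $f^\sharp$. We set $f^\sharp=0$ on $I_{j+1}$, and choose $f^\sharp$ on $J_j$ by Proposition \ref{fast}, so that
\[
\zeta=0\ \text{ on }I_{j+1},\qquad\|f^\sharp\|_{J_j}+\|\zeta\|_{J_j}\lesssim\epsilon_j^{1+2\delta}.
\]

On $I$, the data $(y^\sharp(t^*),g+g'+f^\sharp)$ and $(y(t^*),g)$ have norm $\lesssim\epsilon_j$. If $M_0$ is large, these norms are at most $e^{-(M-C)/T}\le D_0$. By Lemma \ref{state}(c) the first data have a state on $I$, and by Lemma \ref{state}(a) it extends $y^\sharp$. The linear solutions with these two sets of data differ by $z+\zeta$. Applying Lemma \ref{state}(c) to both states, we obtain
\[
\|\rho-\zeta\|_I\lesssim\epsilon_j^{1+4\delta}.
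\]
Take $M_0$ so large that the factors $e^{C/\tau_j}=\epsilon_j^{-C/M}$ are at most $\epsilon_j^{-\delta/8}$. Since $\delta\le1/4$,
\[
\|\rho\|_{I_{j+1}}\le\epsilon_j^{1+3\delta}\le\epsilon_{j+1}^{1+2\delta},\qquad
\|\rho\|_{(t_j,t_{j+1})}+\|f^\sharp\|_{(t_j,t_{j+1})}\le\epsilon_j^{1+15\delta/8}.
\]
The first inequality closes the induction.

On $(t_j,t_{j+1})$ we have $\Theta\le\epsilon_{j+1}^{-1-\delta}\le\epsilon_j^{-1-13\delta/8}$. So the left-hand side of \eqref{corrected} is at most
\[
\sum_j\epsilon_j^{\delta/4}\le\frac4{\delta M}\sum_j\tau_j\le\tau
\]
if $M_0$ is large. In particular $y^\sharp\in L^2(Q)$. Using \eqref{tail} with $c=0$ on $(0,t_j)$ and letting $j\to\infty$, we get $\varphi_1F(y^\sharp)\in L^1(Q)$. Hence $y^\sharp$ is a state on $(0,T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}(i)]
Let $(y_{0,k},v_k)\rightharpoonup(y_0,v)$. The weights are bounded below by positive constants, so weak convergence in $\cY$, $\cF$ or $\cV$ implies weak convergence in $L^2$.

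\textbf{Step 1. Lower semicontinuity.} Suppose that followers $f_k$, with states $y_k$, have bounded cost. Along a subsequence $f_k\rightharpoonup f$ in $\cF$ and $y_k\rightharpoonup y$ in $\cY$. By Lemma \ref{state}(b), $y$ is the state of $(y_0,v,f)$ and $y_k\to y$ in $L^2(Q)$. Norms are weakly lower semicontinuous, so $W(y_0,v)\le\liminf W(y_{0,k},v_k)$. For constant data the same argument shows that a finite infimum is attained.

\textbf{Step 2. Choice of $M$.} Let $M=s\Psi/(T(1+\delta/2))$. Take $\lambda_0$ so large that $M\ge M_0$ for all $s\ge1$ and $(1-e^{-\lambda m})(1+\delta/2)>1$. For $t\ge T/2$,
\[
(1-e^{-\lambda m})\,s\Psi/t\le(T-t)\log\varrho\le s\Psi/t .
\]
Hence there is $M'>M$ such that, for $t$ close to $T$,
\begin{equation}\label{compare}
\min\{\varrho,\varrho_0,\varrho_*\}\ge e^{M'/(T-t)},\qquad\max\{\varrho,\varrho_0\}\le\Theta.
\end{equation}

\textbf{Step 3. Upper semicontinuity.} We may assume $W(y_0,v)<\infty$. Let $f$ be an optimal follower, $y$ its state, and $g=f1_\gamma+v1_\sigma$. Apply Lemma \ref{cheap} to $v_k'=v_k-v$ to get $f_k'$ and $z_k$, and put $g_k'=f_k'1_\gamma+v_k'1_\sigma$. By Lemma \ref{state}(b), the data $(y_{0,k},g+g_k')$ have a state $\tilde y_k$ for large $k$, and $\tilde y_k-y-z_k\to0$ in $L^2(Q)$.

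The weighted norms of $y,z_k,f,f_k',v,v_k'$ are bounded. So \eqref{compare} gives \eqref{decay} for every sufficiently small $\tau$, uniformly in $k$. Fix such a $\tau$. Then \eqref{close} holds for large $k$, and Lemma \ref{correct} provides $f_k^\sharp$ and $y_k^\sharp$. The function $y_k^\sharp$ is the state with initial datum $y_{0,k}$, leader $v_k$ and follower $f+f_k'+f_k^\sharp$. Since $\varrho$ is bounded on $(0,T-\tau)$, \eqref{corrected} and \eqref{compare} give
\[
\limsup_k\big(\|y_k^\sharp-y\|_\cY+\|f_k'+f_k^\sharp\|_\cF\big)\le\tau.
\]
Thus $\limsup_k\sqrt{2W(y_{0,k},v_k)}\le\sqrt{2W(y_0,v)}+\tau$. Let $\tau\to0$.
\end{proof}

\subsection{The leader}

\begin{lemma}\label{closed}
Let $(v_k,f_k)\in\cG$, with $v_k\rightharpoonup v$ in $\cV$ and $W(y_0,v)<\infty$. Along a subsequence $f_k\rightharpoonup f$ in $\cF$, where $(v,f)\in\cG$, and the states converge in $L^2(Q)$ to the state of $(v,f)$.
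\end{lemma}

\begin{proof}
By Theorem \ref{general}(i), $S(v_k;f_k)=W(y_0,v_k)\to W(y_0,v)<\infty$. Step 1 above gives the convergence and the inequality $S(v;f)\le W(y_0,v)$.
\end{proof}

\begin{proposition}\label{leader}
Suppose that $\cG\ne\emptyset$, and that $W(y_0,v)<\infty$ whenever $\|v\|_\cV^2\le2\inf_\cG P$. Then a Stackelberg pair exists.
\end{proposition}

\begin{proof}
The leaders of a minimizing sequence are bounded in $\cV$. A subsequence converges weakly to some $\hat v$ with $\|\hat v\|_\cV^2\le2\inf_\cG P$. Lemma \ref{closed} gives $(\hat v,\hat f)\in\cG$ and strong convergence of the states. Hence $P(\hat v;\hat f)\le\inf_\cG P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{follower}, $W$ is finite everywhere, and by Theorem \ref{general}(i) it is attained. An optimal follower costs no more than the one of Proposition \ref{follower}, which gives \eqref{cost}. Part (ii) follows from Proposition \ref{leader}.
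\end{proof}

\begin{proof}[Proof of Theorem \ref{general}(ii) and (iii)]
If $W(y_0,0)<\infty$, the zero leader has an optimal follower. Since $\varrho\ge1$,
\begin{equation}\label{infP}
\inf_\cG P\le\alpha\big(2W(y_0,0)+\|y_d\|_2^2\big).
\end{equation}
By part (i), $W(y_0,\cdot)$ is finite on a ball around $0$, so Proposition \ref{leader} gives (ii). For (iii), note that $W(0,0)=0$. By part (i), $W$ is finite on a ball around $(0,0)$, and the right-hand side of \eqref{infP} tends to zero with $(y_0,y_d)$. Proposition \ref{leader} applies again.
\end{proof}

\section{Uniqueness of the pair}\label{secunique}

Assume (H1)--(H3). Then $|F(y)|\le C_\epsilon(1+|y|^{1+\epsilon})$ for every $\epsilon>0$. By interior regularity and a bootstrap, states belong to $W^{2,1}_{p,\rm loc}(Q)$ for all $p<\infty$. If $y_0$ is constant, they are continuous on $\Omega\times[0,T)$.

The difference of two states thus solves a heat equation with a locally bounded potential. By unique continuation \cite{SS}, if such a solution vanishes on $O\times(0,t)$, with $O\subset\Omega$ open and nonempty, then it vanishes on $\Omega\times(0,t)$. The normal derivatives of test functions are dense in $L^2(\Gamma\times(0,t))$, so we obtain:
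\begin{itemize}
\item[(U)] If two states with the same initial datum agree on $O\times(0,t)$, then their boundary data agree on $\Gamma\times(0,t)$.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{unique}]
Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(Q_d)$. For $(v,f)\in\cG$ with state $y$, put $E(v,f)=\frac\alpha2\|y\|^2+\frac12\|v\|_\cV^2$. The set $\cG$ does not depend on $y_d$, and
\[
J(y_d):=\frac\alpha2\|y_d\|^2-\min_\cG P=\max_\cG\big(\alpha\langle y,y_d\rangle-E(v,f)\big).
\]
So $J$ is convex and locally bounded above, hence continuous. If $y$ is the state of a Stackelberg pair for $y_d$, then $\alpha y|_{Q_d}\in\partial J(y_d)$.

\textbf{Step 1. Generic targets.} By Mazur's theorem \cite{Ph}, a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense $G_\delta$ set. At such a point $y_d$ all optimal states agree on $Q_d$. By (U) the pair is unique. This proves (i).

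\textbf{Step 2. Linear $F$.} The triples $(v,f,y)$ of finite cost form a closed affine subspace. The optimal $(f,y)$ is the element of least norm in the fibre over $v$, so it is unique and affine in $v$. The cost of the leader is then strictly convex in $v$, and the pair is unique.

\textbf{Step 3. Nonlinear $F\in C^2$.} Choose $c$ with $F''(c)\ne0$ and let $y_0\equiv c$. Suppose that the pair is unique for every $y_d$, and let $u(y_d)$ be the restriction of its state to $Q_d$. For a convergent sequence of targets the optimal leaders are bounded. By Lemma \ref{closed}, the optimal pairs have limit points, and these are optimal for the limit target. So $u$ is continuous. As $\alpha u$ is a continuous selection of $\partial J$, the function $J$ is differentiable and $\nabla J=\alpha u$.

Take $(v_i,f_i)\in\cG$ with $v_1=0$ and $v_2=1_{(0,T/2)}$, and call their states $y_1,y_2$. Put $\bar u=\frac12(y_1+y_2)|_{Q_d}$ and $\bar E=\frac12(E(v_1,f_1)+E(v_2,f_2))$. Then $\alpha\langle\bar u,d\rangle-J(d)\le\bar E$ for all $d\in L^2(Q_d)$. For $\epsilon>0$ the concave function
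\[
d\mapsto\alpha\langle\bar u,d\rangle-J(d)-\tfrac\epsilon2\|d\|^2
\]
therefore has a maximizer $d_\epsilon$, and $\alpha u(d_\epsilon)=\alpha\bar u-\epsilon d_\epsilon$. The value $E_\epsilon$ of $E$ at the pair with target $d_\epsilon$ satisfies
\[
0\le E_\epsilon=\alpha\langle u(d_\epsilon),d_\epsilon\rangle-J(d_\epsilon)\le\bar E-\epsilon\|d_\epsilon\|^2 .
\]
So $\epsilon d_\epsilon\to0$ and $u(d_\epsilon)\to\bar u$ as $\epsilon\to0$, and the leaders stay bounded. By Lemma \ref{closed}, $\bar u$ is the restriction of a state. Comparing the three equations gives
\[
F\big(\tfrac12(y_1+y_2)\big)=\tfrac12\big(F(y_1)+F(y_2)\big)\quad\text{in }Q_d.
\]
On a small cylinder $O\times(0,t)\subset Q_d$, both $y_1$ and $y_2$ take values in an interval around $c$ on which $F$ is strictly convex or strictly concave. Hence $y_1=y_2$ there. By (U), $v_1=v_2$ on $(0,t)$, a contradiction.
\end{proof}

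\section{Conclusions and further problems}\label{conclusions}

The exponent $2$ in Theorem \ref{main} cannot be raised for the absorbing sign. The obstruction is a Keller--Osserman barrier, of the kind used for interior controls in \cite{AT}.

\begin{proposition}\label{sharp}
Let $F(y)=y\log^\beta(1+|y|)$ with $\beta>2$. This function satisfies (H1) and (H2).
\begin{enumerate}
\item[(a)] If $y_0\equiv1$ and $T$ is small, no $L^2$ boundary datum gives $y(T)=0$. So there is no Stackelberg pair.
\item[(b)] If $y_0=0$, then for every $T>0$ there is $v\in\cV$ such that no $f\in\cF$ gives $y(T)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
On a ball $O$ of centre $x_0$ and radius $r_0$ put
\[
U=\exp(cd^{-k}),\qquad d=r_0^2-|x-x_0|^2,\qquad k=\frac2{\beta-2}.
\]
Since $k\beta=2k+2$, for large $c$ we have $\Delta U\le Cc^2d^{-2k-2}U\le F(U)$. Also $U\ge1$, and $U\to\infty$ at $\partial O$. By \eqref{kato}, $|y|\le\cH(|y_0|,|g|,0)$. In both cases below this shows that $y$ is bounded, hence continuous, near $(\overline O\cap\overline\Omega)\times[0,T]$. The maximum principle then gives $|y|\le U$ on $(O\cap\Omega)\times[0,T]$.

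(a) Take $\overline O\subset\Omega$ and test the equation with $\phi\in C_c^\infty(O)$ such that $\int\phi=1$. We get $\int y(T)\phi\ge1-CT$, with $C$ independent of $T$ and $g$.

(b) Take $x_0\in\sigma$ and $\overline O\cap\Gamma\subset\sigma$. Let $v_j\in C_c^\infty(0,T)\subset\cV$ be nonnegative and increase to $1$. Suppose that each $v_j$ has a follower with $y_j(T)=0$. The function $z_j=y_j-\cH(0,v_j1_\sigma,0)$ vanishes on $\sigma$ and at $t=0$. Near $x_0$, both $z_j$ and $Lz_j$ are bounded independently of $j$. The boundary gradient estimate gives
\[
\cH(0,v_j1_\sigma,0)(x,T)=|z_j(x,T)|\le C\operatorname{dist}(x,\Gamma)\qquad\text{for }x\text{ near }x_0.
\]
As $j\to\infty$, the same bound follows for $\cH(0,1_\sigma,0)(x,T)$. This is impossible, because that function tends to $1$ as $x\to x_0$.
\end{proof}

For such nonlinearities, Theorem \ref{general}(i) shows that the leaders with a follower of finite cost form an open set. By Lemma \ref{closed}, if this set is nonempty, a Stackelberg pair can fail to exist only when the cost of the follower tends to infinity along every minimizing sequence. We do not know whether this happens, and hence whether the smallness condition in Theorem \ref{general}(ii) is needed. We have not addressed large data for $-y\log^\beta(1+|y|)$ with $\beta>2$, nonlinearities that depend on $\nabla y$, or an optimality system for the leader.

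\appendix
\section{Appendix: proof of Proposition \ref{carleman}}

Here $C$ and the $O(\cdot)$ terms depend only on $\Omega,\eta,T,\ell,K_1$. Put
\[
b=\theta'/\theta,\qquad H=\lambda^2|\nabla\eta|^2\xi,\qquad E=\xi(H^2+b^2).
\]
Then $\lambda^2\xi\le CH$, and $\xi\ge e^{2\lambda m}\ge\lambda$ for large $\lambda$.

\textbf{Step 1. The time weight.} Since $s\ge1$ and $\Psi\le\psi^2$,
\[
|\theta_0'|+|(\log\theta_0)''|\le C\theta_0^2,\qquad\Psi|\theta_0'|\le C\xi^2,\qquad\Psi|\theta_0''|\le C\xi^3 .
\]
Also $\theta_N(\log\theta_N)''=-N\theta_N'$, $\theta_N'=b\theta-\theta_0'$ and $N\le\theta$. By convexity of $(x,x')\mapsto\log(e^x+e^{x'})$,
\begin{equation}\label{bprime}
b'\ge\frac{\theta_0(\log\theta_0)''+\theta_N(\log\theta_N)''}{\theta}\ge-C\theta^2-\theta|b|.
\end{equation}
At $t=0$ we have $\theta_N'=\Psi N^2$ and $\theta\le2N$, so
\begin{equation}\label{bzero}
b(0)\ge(\Psi/4-C)\,\theta(0).
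\end{equation}

\textbf{Step 2. Conjugation.} Let $u=e^\Phi p$, $c=|\nabla\Phi|^2-\Phi_t-V$, and
\[
M_1u=\Delta u+cu,\qquad M_2u=u_t-2\nabla\Phi\cdot\nabla u-2Hu.
\]
Then
\begin{equation}\label{conj}
M_1u+M_2u=-e^\Phi(L^*p+Vp)+(\Delta\Phi-2H)u.
\end{equation}
The function $u$ vanishes on $\Sigma$ and decays exponentially at $t=T$. Integration by parts gives
\begin{align}
\int_QM_1u\,M_2u={}&\int_Q\Big(2D^2\Phi(\nabla u,\nabla u)+(2H-\Delta\Phi)|\nabla u|^2+2u\nabla H\cdot\nabla u+Zu^2\Big)\notag\\
&+\frac12\int_\Omega\big(|\nabla u|^2-cu^2\big)\Big|_{t=0}-\int_\Sigma\partial_\nu\Phi\,|\partial_\nu u|^2,\label{cross}
\end{align}
where $Z=-\frac12c_t+\nabla c\cdot\nabla\Phi+(\Delta\Phi-2H)c$.

\textbf{Step 3. Interior terms.} We have $\nabla\Phi=\nabla\xi=\lambda\xi\nabla\eta$, $\xi_t=b\xi$, $H_t=bH$, and
\[
|\nabla\Phi|^2=H\xi,\qquad\Delta\Phi=H+O(H/\lambda),\qquad\nabla H\cdot\nabla\Phi=H^2+O(H^2/\lambda).
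\]
Write $c=\xi(H-b)+c_1$, with $c_1=\Psi\theta_0'-V$. By \eqref{V} and Step 1,
\[
|c_1|\le C\xi^2,\qquad|\partial_tc_1|\le C(\xi^3+\xi^2|b|),\qquad|\nabla c_1\cdot\nabla\Phi|\le C\xi^2H .
\]
So $c_1$ contributes $O(E/\lambda^2)$ to $Z$. Up to $O(E/\lambda)$, the contributions of $\xi(H-b)$ to the three terms of $Z$ are
\[
\xi\big(-Hb+\tfrac12b^2+\tfrac12b'\big),\qquad\xi(2H^2-Hb),\qquad\xi(Hb-H^2).
\]
Hence
\[
Z=\xi\big(H^2-Hb+\tfrac12b^2\big)+\tfrac12\xi b'+O(E/\lambda).
\]
The first term is at least $E/6$, and \eqref{bprime} gives $\xi b'\ge-CE/\lambda^2$. Thus $Z\ge E/7$ for large $\lambda$.

Next, $D^2\Phi\ge-C\lambda\xi\,\mathrm{Id}$, so the first two terms in \eqref{cross} add up to at least $\frac12H|\nabla u|^2$. Since $|\nabla H|\le C\lambda H$,
\[
2|u\nabla H\cdot\nabla u|\le\tfrac12H|\nabla u|^2+C\lambda^2Hu^2,\qquad\lambda^2H\le CE/\xi^2 .
\]
The integral over $Q$ on the right of \eqref{cross} is therefore at least $\frac18\int_QEu^2$.

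\textbf{Step 4. Boundary terms and conclusion.} At $t=0$,
\[
c\le\xi\big(C\lambda^2e^{3\lambda m}\theta(0)-b(0)\big)\le0
\]
for large $\lambda$, by \eqref{bzero} and $\Psi=e^{4\lambda m}$. So the term at $t=0$ in \eqref{cross} is nonnegative. On $\Gamma\setminus\gamma$ we have $\partial_\nu\Phi=\lambda\xi\partial_\nu\eta\le0$. Now use $2\int_QM_1u\,M_2u\le\|M_1u+M_2u\|_2^2$, \eqref{conj} and $|\Delta\Phi-2H|^2\le CE/\xi$. We get
\[
\frac14\int_QEu^2\le2\int_Qe^{2\Phi}|L^*p+Vp|^2+\frac C\lambda\int_QEu^2+C\lambda\int_{\gamma\times(0,T)}\xi e^{2\Phi}|\partial_\nu p|^2 .
\]
The middle term on the right is absorbed for large $\lambda$. Since $\lambda^4\xi^3\le CE$, this proves \eqref{carl}.\qed

\end{document}
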